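# Spurious Local Minima Multiply with the Sample Size in a Two Hidden Unit ReLU Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Gaussian inputs, a ReLU network with two unit-norm hidden units and an orthonormal teacher has a population loss without spurious local minima. We show that large samples do not inherit this property. In any fixed dimension $d\ge4$, the training loss on $n$ noiseless samples has, in probability, on the order of $n^{(d-3)/2}$ strict spurious local minima.

We also prove a limit law, valid for unit teacher vectors at any angle in $(0,\pi/2]$, with or without the norm constraint. The number of smooth nondegenerate minima near a sphere of population saddles, divided by $n^{(d-3)/2}$, converges in distribution to a multiple of a Gaussian local time. This limit is almost surely positive.

## 1 Introduction

Landscape theorems for neural networks usually concern the population loss, while training minimizes an average over samples. One hopes that the difference disappears once the sample is large.

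The network with two ReLU units is a natural place to test this hope. Wu, Luo and Lee (2018) proved that its population loss has no spurious local minima when the input is Gaussian, the teacher is orthonormal and the student weights have norm one. Li et al. (2026) proved the corresponding theorem for unconstrained nonzero weights and unit teacher vectors at any angle in $(0,\pi/2]$.

We prove that in every fixed dimension $d\ge4$, both theorems fail for the empirical loss with probability tending to one. The labels are noiseless and the student has the same width as the teacher. The minima we find have loss bounded away from zero. The training loss is smooth around them, and its Hessian there is uniformly positive definite. We determine the limit law of their number, which grows like $n^{(d-3)/2}$. In the setting of Wu et al., we prove a matching upper bound on the number of all strict local minima.

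These results concern the landscape. We do not claim that gradient descent from a random start often ends at one of these minima.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results and reduces them to five propositions. Section 5 proves the limit law, Section 6 proves the upper bound, and Section 7 lists open questions. The appendices contain the supporting calculations.

## 2 Related Work

**Population Landscapes:** Tian (2017) conjectured the absence of spurious minima for two units. Wu et al. (2018) and Li et al. (2026) proved the cases described above. Li et al. also identified the unconstrained out-of-plane saddles that we use. With more units, the population loss itself can have spurious minima (Safran and Shamir, 2018; Zimmermann et al., 2026).

**Empirical Landscapes:** For smooth losses, Mei, Bai and Montanari (2018) transfer nondegenerate critical points and their indices from the population to the sample. Jin et al. (2018) point out that sampling a nonsmooth loss can create shallow minima, and give an algorithm that avoids them. Yun, Sra and Jadbabaie (2019) construct a particular realizable data set on which two units have a spurious minimum. They note that this rules out extending the theorem of Wu et al. to arbitrary data and unconstrained weights.

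The closest work is that of Wang, Díaz and Jiang (2026). They exhibit a nonsmooth problem with a benign population landscape in which *sharp* empirical minima, created by linear growth at kinks, accumulate near the strict saddles. They show that the expected number of these minima grows at least polynomially in $n$. Our minima lie away from the kinks, and we obtain the exact growth rate and limit distribution of their number.

**Zeros of Random Fields:** Counting zeros by the volume on which a field is small is the Kac–Rice method. The construction of local times in $L^2$ is classical (Geman and Horowitz, 1980). Our positivity proof looks for scales at which a Gaussian field oscillates little, an idea used by Talagrand (1995).

## 3 Preliminaries

Let $\sigma(t)=\max(t,0)$ and $F(x;W)=\sigma(w_1\cdot x)+\sigma(w_2\cdot x)$. The teacher vectors have norm one and angle $\alpha\in(0,\pi/2]$. We write them as
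$$w_{1,2}^*=\gamma b\pm\gamma' e,\qquad \gamma=\cos(\alpha/2),\quad\gamma'=\sin(\alpha/2),$$
with $b,e$ orthonormal. Let $x,x_1,x_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$. Put $r(W,x)=F(x;W)-F(x;W^*)$ and
$$L(W)=\tfrac12\mathbf E\,r(W,x)^2,\qquad L_n(W)=\frac1{2n}\sum_{i=1}^n r(W,x_i)^2 .$$

The parameter space $\mathcal M$ is either $\mathcal R=\{|w_1|=|w_2|=1\}$ or $\mathcal F=\{w_1,w_2\ne0\}$. Derivatives, balls and volumes on $\mathcal M$ are Riemannian. Set $p=\dim\mathcal M$ and $m=d-3$. Constants $c,C>0$ never depend on $n$, and the exponent $k$ in our decay estimates can be any large fixed number.

A local minimizer is *spurious* if $L_n>0$ there. The *wall* of $x_i$ is the set where $(w_1\cdot x_i)(w_2\cdot x_i)=0$. A local minimizer is *regular* if it lies on no wall and has a positive definite Hessian.

For a pattern $\epsilon\in\{0,1\}^2$, let
$$\ell^\epsilon(W,x)=\tfrac12\big(\epsilon_1w_1\cdot x+\epsilon_2w_2\cdot x-F(x;W^*)\big)^2 .$$
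On compact subsets of $\mathcal M$, its first three derivatives are $O(|x|^2)$. Substituting $\epsilon_j=\mathbf 1\{w_j\cdot x>0\}$ after differentiating, define
$$\psi(W,x)=\nabla\ell^\epsilon,\qquad S(W)=\sum_{i\le n}\psi(W,x_i),\qquad \Gamma(W)=\mathbf E\,\psi\psi^T,\qquad H_0(W)=\mathbf E\,\nabla^2\ell^\epsilon .$$
Then $\mathbf E\psi=\nabla L$, and $S=n\nabla L_n$ off the walls. The matrix $H_0$ differs from $H=\nabla^2L$ because it omits the curvature carried by the walls.

**The sphere $\Sigma$.** For $\beta\in(0,\pi/4]$, put $\theta=2\beta$ and $\phi=\arccos(\gamma\cos\beta)$. Let $R=1$ on $\mathcal R$, and $R=2\sin\phi/(\theta+\sin\theta)$ on $\mathcal F$. Consider the equation
$$R(\pi-\theta)\cos\beta=\gamma(\pi-\phi).\tag{1}$$
The left side is larger for small $\beta$. It is smaller at $\pi/4$, where $R\le1$, $\gamma\ge1/\sqrt2$ and $\phi<\pi/2$. Fix a root $\beta\in(0,\pi/4)$. For unit vectors $u\perp b,e$, let
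$$W_u=\big(R(\cos\beta\,b+\sin\beta\,u),\ R(\cos\beta\,b-\sin\beta\,u)\big).$$
These points form an $m$-dimensional sphere $\Sigma$, with volume element $du$. Swapping the two units sends $W_u$ to $W_{-u}$.

**The local time.** Let $Y(u)$ be the centered Gaussian field with covariance $\mathbf E\,\psi(W_u,x)\psi(W_v,x)^T$, and let $X(u)$ be its component tangent to $\Sigma$. Write $g_{q,\varepsilon}(y)=(2\pi\varepsilon^2)^{-q/2}\exp(-|y|^2/2\varepsilon^2)$. For $d\ge4$ and Borel $B\subseteq\Sigma$, define
$$\mathcal L(B)=\lim_{\varepsilon\to0}\int_Bg_{m,\varepsilon}(X(u))\,du,\qquad \mathcal L=\mathcal L(\Sigma).\tag{2}$$
Section 5.1 shows that the limit exists in $L^2$.

## 4 Main Result and Proof Sketch

**Theorem 4.1.** *Let the teacher be orthonormal, and let $N_n$ be the number of strict spurious local minimizers of $L_n$ on $\mathcal R$. Fix $d\ge4$. For every $\varepsilon>0$ there are $0<c<C$ such that, for all large $n$,*
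$$\mathbf P\big(cn^{(d-3)/2}\le N_n\le Cn^{(d-3)/2}\big)\ge1-\varepsilon .$$
*For $d=2$ and $d=3$, the sequence $N_n$ is bounded in probability.*

The lower bound follows from a more general limit law. Let $H_\perp$ be the restriction of $H$ to the normal space of $\Sigma$. By symmetry, $\det H_0$ and $\det H_\perp$ are constant on $\Sigma$.

**Theorem 4.2.** *Fix $d\ge4$, $\alpha\in(0,\pi/2]$ and $\mathcal M\in\{\mathcal R,\mathcal F\}$. Let $\mathcal U$ be a sufficiently small fixed tubular neighborhood of $\Sigma$, and let $N_n^\circ$ count the regular minimizers of $L_n$ in $\mathcal U$. Then*
$$\frac{N_n^\circ}{n^{(d-3)/2}}\ \xrightarrow{\ \mathrm{law}\ }\ \frac{\det H_0}{|\det H_\perp|}\,\mathcal L,$$
*and the limit is almost surely positive and finite. With probability tending to one, all these minimizers satisfy $L_n\ge c$ and $cI\preceq\nabla^2L_n\preceq CI$.*

**Corollary 4.3.** *In the setting of Theorem 4.2, fix a sufficiently small step size. With probability tending to one, gradient descent on $L_n$ (projected, on $\mathcal R$) converges to a spurious minimizer from a nonempty open set of starting points.*

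*Proof.* At a regular minimizer, the update with step size $s$ has derivative $I-s\nabla^2L_n$. Its norm is less than one. ∎

The first step of the proof is that on $\Sigma$, all the negative curvature of $L$ comes from the walls.

**Proposition 4.4.** *Let $d\ge3$. On $\Sigma$ we have $L>0$ and $\nabla L=0$. The Hessian $H$ has a negative eigenvalue, and its kernel is the tangent space of $\Sigma$. The matrix $H_0$ is positive definite.*

Walls are about $1/n$ apart, so a point with $|S(W)|=O(1)$ has a fair chance of lying next to a regular minimizer. We therefore measure the set of such points. Let $T_A$ consist of the points within distance $A/\sqrt n$ of $\Sigma$. For $A\ge2$ and $\delta\in(0,1]$, define
$$Z_n=\frac{n^{p-m/2}}{|B_\delta|}\operatorname{vol}\{W\in T_A:|S(W)|\le\delta\},$$
where $|B_\delta|$ is the volume of a ball of radius $\delta$ in $\mathbb R^p$. The next three propositions assume $d\ge4$.

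**Proposition 4.5.** *For every $\varepsilon>0$,*
$$\lim_{A\to\infty}\limsup_{\delta\to0}\limsup_{n\to\infty}\mathbf P\big(|n^{-m/2}N_n^\circ-Z_n\det H_0|>\varepsilon\big)=0 .$$

**Proposition 4.6.** *With $d_{BL}$ the bounded Lipschitz distance between laws,*
$$\lim_{A\to\infty}\sup_{0<\delta\le1}\limsup_{n\to\infty}d_{BL}\big(Z_n,\ \mathcal L/|\det H_\perp|\big)=0 .$$

A second moment bound alone would give minima only with probability bounded away from zero. To reach probability one, we use that $X$ is a gradient field on a compact manifold and must vanish somewhere.

**Proposition 4.7.** *$\mathcal L>0$ almost surely.*

Finally, we control the rest of the landscape.

**Proposition 4.8.** *For an orthonormal teacher and $d\ge2$, the number of strict local minimizers of $L_n$ in $\mathcal R\setminus\mathcal U$ is bounded in probability. Here $\mathcal U=\emptyset$ if $d=2$.*

*Proof of Theorems 4.1 and 4.2.* Choose $\mathcal U$ so that, on a slightly larger neighborhood,
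$$L\ge c,\qquad H_0\succeq cI,\qquad \Gamma\succeq cI,\qquad|\nabla L(W)|\ge c\operatorname{dist}(W,\Sigma).\tag{3}$$
This is possible by Proposition 4.4 and Lemma 5.2(a) below.

The uniform law of large numbers holds for a family with a compact parameter set and an integrable envelope, provided it is almost surely continuous at each fixed parameter (Newey and McFadden, 1994, Lemma 2.4). Hence, uniformly on $\overline{\mathcal U}$ and in probability,
$$L_n\to L,\qquad \frac1n\sum_i\nabla^2\ell^{\epsilon_i(W)}(W,x_i)\to H_0(W),\tag{4}$$
where $\epsilon_i(W)$ is the pattern of $x_i$ at $W$. Theorem 4.2 follows from (3), (4) and Propositions 4.5–4.7. It implies the lower bound in Theorem 4.1. The upper bounds follow from Proposition 4.8 and estimate (8) below. ∎

## 5 Proofs

### 5.1 Some Properties of the Empirical Gradient

Let $\xi:\mathbb R^d\to\mathbb R^q$ be measurable and positively homogeneous of degree two, with $|\xi(x)|\le K|x|^2$ for some $K\ge1$. Put
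$$M=\mathbf E\,\xi\xi^T,\qquad \Xi=\sum_{i\le n}\xi(x_i),\qquad \|y\|_*=|(I+nM)^{-1/2}y| .$$

**Lemma 5.1.** *The following hold, with constants uniform in $\xi$.*

*(a) Suppose $\zeta\ge0$ and $n\mathbf E\zeta(x)^j\le C_j$ for all $j\ge1$. Let $V=K+\sum_i\zeta(x_i)$. Then*
$$\mathbf E\big[V^k\mathbf 1\{|\Xi|\le V\}\big]\le C\det(I+nM)^{-1/2}(1+\|\mathbf E\Xi\|_*)^{-k}.$$

*(b) If $M\succeq cI$, then $\sup_y\mathbf P(|\Xi-y|\le\delta)\le C\delta^qn^{-q/2}$ for $n\ge n_0(\delta)$, with $C$ independent of $\delta$.*

*(c) Let $\xi$ depend on $n$, with $M\to M_\infty\succ0$ and $\sqrt n\,\mathbf E\xi\to\mu$. If $y_n/\sqrt n\to y$ and $B$ is bounded and convex, then $n^{q/2}\mathbf P(\Xi\in y_n+B)$ tends to $|B|$ times the $N(\mu,M_\infty)$ density at $y$.*

The proof is in Appendix C. We will twice apply the lemma to a vector $\xi=(\xi',\xi'')$, with $\xi'\in\mathbb R^{q'}$, that satisfies
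$$\mathbf E\xi'\xi'^T\succeq cI,\qquad \mathbf E|\xi''|^2\le C\rho,\qquad|\mathbf E\xi''|\ge c\rho .$$
In that situation,
$$\det(I+nM)\ge cn^{q'},\qquad 1+\|\mathbf E\Xi\|_*\ge c\sqrt{1+n\rho}.\tag{5}$$
The first bound holds because Schur complements of $I+nM$ are at least $I$. The second follows from $M\preceq C\operatorname{diag}(I,\rho I)$.

Next we choose coordinates. By rotational symmetry, it suffices to work near one point $W_{u_0}$. Choose smoothly varying rotations $Q_u$ that fix $b,e$ and send $u_0$ to $u$. For $y$ normal to $\Sigma$ at $W_{u_0}$, set $W(u,y)=Q_u\exp_{W_{u_0}}(y)$.

Call a tangent vector $(z_1,z_2)$ *angular* if $z_j\perp w_j$ for both $j$. On $\mathcal F$ there are also the two *radial* vectors $(\hat w_1,0)$ and $(0,\hat w_2)$, where $\hat w=w/|w|$. Take a smooth orthonormal frame of angular and radial vectors along $W(u_0,y)$, whose first $m$ vectors are tangent to $\Sigma$ at $y=0$. Extend it using $Q_u$. In this frame,
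$$\nabla L(W(u,y))=G(y),\qquad G(0)=0,\qquad DG(0)y=(0,H_\perp y),\tag{6}$$
with $G$ smooth and independent of $u$. Let $D_\lambda$ multiply angular coordinates by $\sqrt\lambda$ and radial coordinates by $\lambda$.

**Lemma 5.2.** *Let $W=W(u,y)$, $W'=W(v,y')$ and $\lambda=|u-v|$. Let $\Delta=\psi(W',x)-\psi(W,x)$, computed in the frame.*

*(a) $\Gamma\succ0$ on $\Sigma$. For any $v\ne\pm u$, the covariance of $(\psi(W_u,x),\psi(W_v,x))$ is positive definite.*

*(b) $\mathbf E|\Delta|^2\le C|W-W'|$.*

*(c) There is $\eta>0$ with the following property. If $|y|,|y'|\le\eta$, $0<\lambda\le\eta$ and $|y-y'|\le\eta\lambda$, then the second moment matrix of $(\psi(W,x),D_\lambda^{-1}\Delta)$ lies between $cI$ and $CI$.*

The proof is in Appendix B. Parts (a) and (c), together with the swap symmetry near $v=-u$, show that
$$\text{the density of }(X(u),X(v))\text{ is at most }C\min_\pm|u\pm v|^{-m/2}.\tag{7}$$
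This bound is integrable on $\Sigma\times\Sigma$. By dominated convergence, the expected product of the integrals in (2) for parameters $\varepsilon,\varepsilon'$ has a finite limit as $\varepsilon,\varepsilon'\to0$. So these integrals converge in $L^2$.

### 5.2 Why We Only Need to Measure a Volume

Let $N(U)$ be the number of strict local minimizers in $U$. The event $\mathcal G=\{\sum_i|x_i|^2\le2dn\}$ has probability tending to one.

**Lemma 5.3.** *Let $U$ be a Borel subset of a fixed compact subset of $\mathcal M$, and let $U^+$ be its $1/n$-neighborhood. Then $\mathbf E[N(U)\mathbf 1_{\mathcal G}]\le Cn^p\int_{U^+}\Phi$, where*
$$\Phi=\det(I+n\Gamma)^{-1/2}\big(1+n|(I+n\Gamma)^{-1/2}\nabla L|\big)^{-k}.$$

*Proof.* Fix $B=B(W,1/n)$, and let $J$ index the samples whose walls meet $B$. The event $i\in J$ depends only on $x_i/|x_i|$ and has probability $O(1/n)$. So Lemma 5.1(a) applies to $V=C+C\sum_{i\in J}(1+|x_i|^2)$.

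The terms of $nL_n$ outside $J$ are smooth on $B$. The terms in $J$ have total Lipschitz constant at most $C\sum_J|x_i|^2$. At a local minimizer, the gradient of the smooth part cannot exceed this constant. On $\mathcal G$, that gradient varies by $O(1)$ over $B$. Hence $B$ can contain a local minimizer only if $|S(W)|\le V$.

The signs of $w_j\cdot x_i$ for $i\in J$, including zero signs, take at most $C(1+|J|)^{2d}$ joint values. A strict minimizer with given signs is a strict local minimizer of a fixed quadratic polynomial on the intersection of $\mathcal M$ with a linear subspace. Such minimizers form a countable semialgebraic set, hence a finite one. Uniform finiteness in semialgebraic families bounds their number in terms of $d$.

Thus $N(B)\mathbf 1_{\mathcal G}\le CV^{2d}\mathbf 1\{|S(W)|\le V\}$. Apply Lemma 5.1(a) and the inequality $N(U)\le Cn^p\int_{U^+}N(B(W,1/n))\,dW$. ∎

By (3), we have $\Phi\le Cn^{-p/2}(1+\sqrt n\operatorname{dist}(W,\Sigma))^{-k}$ on $\mathcal U^+$. Integrating over the $p-m$ normal directions gives, for $d\ge3$,
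$$\mathbf E[N(\mathcal U)\mathbf 1_{\mathcal G}]\le Cn^{m/2},\qquad \mathbf E[N(\mathcal U\setminus T_{A-1})\mathbf 1_{\mathcal G}]\le Cn^{m/2}/A.\tag{8}$$

*Proof of Proposition 4.5.* We restrict to $\mathcal G$ and to an event of probability $1-o(1)$ on which the errors in (4) are $o(1)$. Put $\rho=K\delta/n$, with $K$ a large constant. If we freeze the patterns at a point $W'\in\mathcal U$, the resulting smooth loss has Hessian $H_0(W')+o(1)\succeq(2/K)I$ throughout $B(W',4\rho)$.

Call a regular minimizer $W'$ *clear* if no wall meets $B(W',2\rho)$. For a clear $W'\in T_{A+1}$, the set
$$O(W')=\{W\in B(W',\rho):|S(W)|\le\delta\}$$
has volume $(1+o(1))|B_\delta|/(n^p\det H_0)$. These sets are disjoint by strong convexity. Conversely, suppose $W\in T_A$, $|S(W)|\le\delta$, and no wall meets $B(W,3\rho)$. Strong convexity then gives a clear minimizer $W'$ within distance $\rho/2$, so $W\in O(W')$.

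It remains to treat points near walls. Let $J$ now index the walls meeting $B(W,3\rho)$. Set $\nu(W)=0$ if $J$ is empty. Otherwise, let $\nu(W)$ count the choices of patterns $(\epsilon_i)_{i\in J}$ for which
$$\Big|\sum_{i\notin J}\psi(W,x_i)+\sum_{i\in J}\nabla\ell^{\epsilon_i}(W,x_i)\Big|\le K'\delta,$$
where $K'$ is another large constant.

Every point of $T_A$ with $|S(W)|\le\delta$ that lies in no $O(W')$ has $\nu(W)\ge1$. A regular minimizer that is not clear contributes its pattern to $\nu(W)$ for every $W$ within distance $\rho$. By strong convexity, different minimizers contribute different patterns. Therefore
$$\big|N_n^\circ-(1+o(1))n^{m/2}Z_n\det H_0\big|\le CN(\mathcal U\setminus T_{A-1})+C(n/\delta)^p\int_{T_{A+2}}\nu .\tag{9}$$

To bound $\mathbf E\nu$, sum over the possible values $I$ of $J$, replace the event $J=I$ by $I\subseteq J$, and condition on $(x_i)_{i\in I}$. For large $n$ this gives
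$$\mathbf E\nu(W)\le\sum_{I\ne\emptyset}(C\delta/n)^{|I|}\sup_y\mathbf P\Big(\Big|\sum_{i\notin I}\psi(W,x_i)-y\Big|\le K'\delta\Big)\le C\delta^{p+1}n^{-p/2}.$$
Here Lemma 5.1(b) handles $|I|\le n/2$, and the other terms total at most $\sum_{j>n/2}C^j/j!$.

Since $\operatorname{vol}(T_{A+2})\le C_An^{-(p-m)/2}$, the right side of (9) has expectation at most $n^{m/2}(C/A+C_A\delta)$ on $\mathcal G$. Also $\mathbf EZ_n\le C_A$ by Lemma 5.1(b). Markov's inequality finishes the proof. ∎

### 5.3 Convergence to the Local Time

*Proof of Proposition 4.6.* Fix $A$ and $\delta$. Constants may depend on them. Write points of $T_A$ as $W=W(u,a/\sqrt n)$ with $|a|\le A$. Up to a factor $1+o(1)$,
$$Z_n=\int I_n(u,a)\,du\,da,\qquad I_n(u,a)=n^{p/2}|B_\delta|^{-1}\mathbf 1\{|S(W)|\le\delta\}.$$

*Step 1: nearby pairs.* Let $W'=W(v,a'/\sqrt n)$ with $\lambda=|u-v|\le\eta$. We apply Lemma 5.1(a) to $\xi=(\psi(W,x),\Delta)$, with $\zeta=0$ and $K\ge3$.

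First suppose $|a-a'|\le\eta\lambda\sqrt n$. Put
$$\Lambda=D_\lambda+n^{-1/2}I,\qquad \mu=\sqrt n\big(G(a'/\sqrt n)-G(a/\sqrt n)\big).$$
By Lemma 5.2(c), $I+nM$ is comparable to $n\operatorname{diag}(I,\Lambda^2)$. Hence
$$\mathbf E[I_n(u,a)I_n(v,a')]\le C(\det\Lambda)^{-1}(1+|\Lambda^{-1}\mu|)^{-k}.$$
By (6), the map from $a'$ to the last $p-m$ coordinates of $\mu$ has derivative $H_\perp+o(1)$. It is therefore injective, with Jacobian bounded below in absolute value. Integration over $a'$ cancels the last $p-m$ diagonal entries of $\Lambda$ and leaves at most $C\lambda^{-m/2}$.

Now suppose $|a-a'|>\eta\lambda\sqrt n$, and let $\rho=|W-W'|$. Then $\rho\le C|a-a'|/\sqrt n$, so $|\mathbf E\Delta|\ge c\rho$ by (6). Lemma 5.2(b) and (5) give
$$\mathbf E[I_n(u,a)I_n(v,a')]\le Cn^{p/2}(1+n\rho)^{-k/2}.$$
Since $dv\,da'\le Cn^{(p-m)/2}dW'$, these pairs contribute $O(n^{-m/2})$.

Swapping the units handles $v$ near $-u$. Thus, for small $s$, the pairs with $\min_\pm|u\pm v|\le s$ contribute at most $C(s^{m/2}+n^{-m/2})$ to $\mathbf EZ_n^2$.

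*Step 2: smoothing.* Let $\pi_{u,v}$ be the density of $(Y(u),Y(v))$. On the remaining pairs, Lemmas 5.2(a) and 5.1(b,c) give bounded convergence. Letting $s\to0$, we obtain
$$\mathbf EZ_n^2\to Q:=\iint\pi_{u,v}(-Ha,-Ha')\,du\,da\,dv\,da'<\infty .$$

Define $Z_{n,\varepsilon}=\int g_{p,\varepsilon}(S(W)/\sqrt n)\,du\,da$. Let $Q'_\varepsilon$ be the integral $Q$ with $\pi_{u,v}$ convolved with $g_{p,\varepsilon}$ in its second argument. Define $Q''_\varepsilon$ by convolving in both arguments. The central limit theorem gives $\mathbf EZ_{n,\varepsilon}^2\to Q''_\varepsilon$.

For the cross term, replace $g_{p,\varepsilon}(S(W')/\sqrt n)$ by
$$\frac{n^{p/2}}{|B_1|}\int g_{p,\varepsilon}(z)\,\mathbf 1\{|S(W')-\sqrt n\,z|\le1\}\,dz .$$
For fixed $\varepsilon$, the error is uniformly $O(n^{-1/2})$. Lemma 5.1(c) and Fatou's lemma then give $\liminf_n\mathbf E[Z_nZ_{n,\varepsilon}]\ge Q'_\varepsilon$.

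Both $Q'_\varepsilon$ and $Q''_\varepsilon$ tend to $Q$ as $\varepsilon\to0$. Indeed, integrating over all normal vectors $a,a'$ gives $|\det H_\perp|^{-2}$ times a smoothed density of $(X(u),X(v))$, so (7) provides domination in $(u,v)$. We conclude that
$$\lim_{\varepsilon\to0}\limsup_n\mathbf E(Z_n-Z_{n,\varepsilon})^2=0 .$$

*Step 3: the limit.* By Lemma 5.2(b) and (6), $S(W)/\sqrt n-S(W_u)/\sqrt n-Ha\to0$ in mean square, uniformly in $(u,a)$. The central limit theorem in the Hilbert space $L^2(\Sigma;\mathbb R^{2d})$ and the Lipschitz continuity of $g_{p,\varepsilon}$ give
$$Z_{n,\varepsilon}\xrightarrow{\ \mathrm{law}\ }\int_\Sigma\int_{|a|\le A}g_{p,\varepsilon}(Y(u)+Ha)\,da\,du .$$
Without the restriction on $a$, this integral equals $|\det H_\perp|^{-1}\int_\Sigma g_{m,\varepsilon}(X(u))\,du$. The expectation of the omitted part is the integral over $|a|>A$ of the $N(0,\Gamma+\varepsilon^2I)$ density at $Ha$. It tends to zero as $A\to\infty$, uniformly in $\varepsilon\le1$, and does not involve $\delta$. Now apply (2). ∎

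### 5.4 Why the Local Time Is Positive

*Proof of Proposition 4.7.* We identify $\Sigma$ with the unit sphere of $\{b,e\}^\perp$.

*Step 1: independent scales.* The loss $\frac12r(W_u,x)^2$ is a function of $(b\cdot x,e\cdot x,u\cdot x)$ that is even in its last argument. Expanding in Hermite polynomials of that argument, its covariance at $u,v$ takes the form $\sum_{l\ge2}(\omega_l/l)(u\cdot v)^l$ with $\omega_l\ge0$. Its derivative is square integrable, so $\sum\omega_l<\infty$. Up to a constant factor, we can therefore realize $X$ as
$$X=\sum_{l\ge2}\sqrt{\omega_l/l}\ \nabla P_l,$$
where the $P_l$ are independent centered Gaussian polynomials with covariance $(u\cdot v)^l$.

Let $u,v$ have geodesic distance $s\le1$, and use a parallel frame containing the direction of their geodesic. Each of $\nabla P_l(u)$ and $\nabla P_l(v)$ has covariance $lI$. Their cross-covariance is diagonal with entries $l\varrho$, where
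$$\varrho=\cos^{l-1}s\qquad\text{or}\qquad\varrho=\cos^ls-(l-1)\cos^{l-2}s\,\sin^2s .$$
In both cases $1-\varrho\asymp\min(1,ls^2)$. Lemma 5.2(c) gives $\mathbf E|X(u)-X(v)|^2\asymp s$ for small $s$. Changing frames moves the increment by only $O(s)$ in $L^2$. Hence
$$\sum_l\omega_l\min(1,ls^2)\asymp s .$$
The upper bound yields $\sum_{l\ge4^j}\omega_l\le C2^{-j}$ and $\sum_{l<4^j}l\omega_l\le C2^j$. For a small constant $c_0$ and $s\le c_02^{-j}$, it follows that
$$\sum_{l\ge4^j}\omega_l\min(1,ls^2)\asymp s,\qquad\text{and hence}\qquad\sum_{l\ge4^j}\omega_l\asymp2^{-j}.$$

Let $X_i$ collect the terms with $4^i\le l<4^{i+1}$. Write $X_{<j}=\sum_{i<j}X_i$ and $X_{\ge j}=X-X_{<j}$. We have shown that $X_{\ge j}(u)$ has covariance $\asymp2^{-j}I$. After decreasing $c_0$, each coordinate of $X_{\ge j}(u)-X_{\ge j}(v)$ has variance $\asymp s$, and each coordinate of the sum has variance $\asymp2^{-j}$. All these coordinates are independent. So for $s\le c_02^{-j}$,
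$$\text{the density of }(X_{\ge j}(u),X_{\ge j}(v))\text{ is at most }C(2^{-j}s)^{-m/2}.\tag{10}$$

*Step 2: good scales at a zero.* Define
$$\chi_i(u)=2^{i/2}\sup_{B(u,2^{-i})}\big(|X_i|+2^{-i}|DX_i|\big),$$
and define $\bar\chi_i(u)$ in the same way with the radius doubled. Derivatives of $P_l$ of order $h$ along the sphere have variance $O(l^h)$. Hence those of $X_i$ have variance $O(2^{-i}4^{ih})$. The Sobolev inequality on the rescaled ball gives $\mathbf E\bar\chi_i(u)\le C$, and Gaussian concentration gives $\mathbf E\exp\bar\chi_i(u)\le C$.

For fixed $u$ these variables are independent in $i$, so
$$\mathbf P\Big(\sum_{i<J}\bar\chi_i(u)>tJ\Big)\le C^J\exp(-tJ).$$
Take $t$ large, and apply a union bound over a $2^{-J}$-net and the Borel–Cantelli lemma. Almost surely there is a finite $K_0$ such that
$$\sum_{i<J}\chi_i(u)\le K_0J\qquad\text{for all }u\text{ and all }J\ge1.\tag{11}$$

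In particular, $X_{<j}\to X$ uniformly. Each $X_{<j}$ is a gradient on a compact manifold and has a zero. Therefore $X$ has a zero $u^*$. For $v\in B(u^*,2^{-j})$,
$$|X_{<j}(v)|\le|X_{<j}(v)-X_{<j}(u^*)|+|X_{\ge j}(u^*)|\le2^{-j/2}\sum_i\chi_i(u^*)2^{-|i-j|/2}.$$
By (11), the last sum has average at most $CK_0$ over $j<J$, for every $J$. It is thus at most $2CK_0$ for infinitely many $j$.

Let $E_{j,K}$ be the event that $|X_{<j}|\le K2^{-j/2}$ on some ball of diameter $c_02^{-j}$ centered in a fixed countable dense set. It belongs to $\mathcal A_j=\sigma(X_i:i<j)$. We have proved that almost surely, for some integer $K$, infinitely many of the events $E_{j,K}$ occur.

*Step 3: a zero–one argument.* On $E_{j,K}$, let $B$ be the first such ball in a fixed enumeration. Given $\mathcal A_j$, the density of $X(u)$ at zero is at least $c_K2^{jm/2}$ for $u\in B$. Using this and (10), and passing to the $L^2$ limit in (2), we get
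$$\mathbf E[\mathcal L(B)\mid\mathcal A_j]\ge c_K2^{-jm/2},\qquad \mathbf E[\mathcal L(B)^2\mid\mathcal A_j]\le C2^{-jm}.$$
By Cauchy–Schwarz, $\mathbf P(\mathcal L>0\mid\mathcal A_j)\ge c_K^2/C$ on $E_{j,K}$. These conditional probabilities therefore have a positive limit superior almost surely. By Lévy's zero–one law, they converge to $\mathbf 1\{\mathcal L>0\}$. ∎

## 6 Analysis of the Other Critical Points for Orthogonal $W^*$

In this section $\alpha=\pi/2$ and $\mathcal M=\mathcal R$. We use the following result of Wu et al. (2018, Appendix B and Lemmas D.1–D.12):

*The critical points of $L$ in the teacher plane are $W^*$, its swap, and the four points $(\pm b,\pm b)$. Every other critical point has the form*
$$(\cos\beta_1\,b+\sin\beta_1\,u,\ \cos\beta_2\,b-\sin\beta_2\,u),\qquad \beta_1,\beta_2\in(0,\pi),\quad u\perp b,e,\quad|u|=1 .$$

We also need the standard formula for $L$ (Cho and Saul, 2009), which holds for every $\alpha$. Let $\kappa(t)=\sqrt{1-t^2}+t\arccos(-t)$ and $R_j=|w_j|$. Up to an additive constant,
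$$2\pi L=\frac\pi2(R_1^2+R_2^2)+R_1R_2\,\kappa(\hat w_1\cdot\hat w_2)-\sum_{j,l}R_j\,\kappa(\hat w_j\cdot w_l^*).\tag{12}$$
Here $\kappa'(t)=\arccos(-t)$ and $\kappa''(t)=(1-t^2)^{-1/2}$.

**Lemma 6.1.** *The critical points outside the teacher plane are exactly those of $\Sigma$. The function $L$ is $C^2$, and its six other critical points are nondegenerate.*

*Proof.* By (12), an out-of-plane critical point satisfies $h(\beta_1)=h(\beta_2)=\bar h(\beta_1+\beta_2)$, where
$$h(t)=\sqrt2\sin t\,\arccos(-\cos t/\sqrt2),\qquad\bar h(t)=|\pi-t|\sin t .$$
Since $h>0$, we have $\beta_1+\beta_2<\pi$. If $\beta_j\ge\pi/2$, then $h(\beta_j)>\bar h(\beta_j)>\bar h(\beta_1+\beta_2)$, which is impossible.

On $[0,\pi]$, the inequality $\sin t\le4t(\pi-t)/\pi^2$ gives $\bar h\le16\pi/27<1.9$. However, $h\ge\pi/2+1/\sqrt8>1.9$ on $[\pi/4,\pi/3]$, and $h\ge\sqrt{3/2}\,\pi/2>1.9$ on $[\pi/3,\pi/2]$. So both angles lie in $(0,\pi/4)$. There $h'(t)\ge\pi/2-\sin t>0$, and hence $\beta_1=\beta_2$.

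The common value solves (1), which now reads $(\pi-\phi)/\cos\phi=2(\pi-2\beta)$. The left side increases with $\beta$, since $\phi\in[\pi/4,\pi/2)$. The right side decreases. So the root is unique.

Next,
$$\kappa(-\cos s)=\sin s-s\cos s,\qquad\kappa(\cos s)=\pi\cos s+\kappa(-\cos s).$$
The first expression is $s^3$ times an analytic function of $s^2$. Thus $L$ is $C^2$. Moreover, the Hessian of $\kappa(w_1\cdot w_2)$ is zero when $w_1=-w_2$, and is the form $-\pi|z_1-z_2|^2$ when $w_1=w_2$.

At $w=\pm b$, the Hessian of $-\sum_l\kappa(w\cdot w_l^*)$ has its eigenvalues among
$$\tfrac{3\sqrt2\pi}4,\qquad\tfrac{3\sqrt2\pi}4-\sqrt2,\qquad-\tfrac{\sqrt2\pi}4,\qquad-\tfrac{\sqrt2\pi}4-\sqrt2 .$$
None equals $0$ or $2\pi$, so the points $(\pm b,\pm b)$ are nondegenerate. At $W^*$ the residual vanishes, and the Hessian is the positive definite form $\mathbf E(\epsilon_1z_1\cdot x+\epsilon_2z_2\cdot x)^2$. ∎

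*Proof of Proposition 4.8.* By Lemma 5.3, it suffices to show that $\int\Phi=O(n^{-p})$ outside any fixed neighborhood of $\Sigma$. Away from all critical points, $\Phi\le Cn^{-k/2}$. At a small distance $t$ from one of the six isolated points, $|\nabla L|\ge ct$. There are three cases.

* Near $W^*$ and its swap, $\Gamma\preceq Ct^2I$. Hence $\Phi\le C(1+nt)^{-k}+Cn^{-k/2}$.
* Near $\pm(b,-b)$, we have $\Gamma\succeq cI$ by Appendix B. Hence $\Phi\le Cn^{-p/2}(1+\sqrt n\,t)^{-k}$.
* Near $\pm(b,b)$, use the same local frame on both spheres. Write $\psi=(\psi_1,\psi_2)$ and $\rho=|w_1-w_2|$. Appendix B gives $\mathbf E\psi_1\psi_1^T\succeq cI$ and $\mathbf E|\psi_2-\psi_1|^2\le C\rho$. The map $\nabla L$ is locally bi-Lipschitz and commutes with the swap, so $|\mathbf E(\psi_2-\psi_1)|\ge c\rho$. Passing to the coordinates $(\psi_1,\psi_2-\psi_1)$ changes $\Phi$ by a bounded factor. By (5),
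$$\Phi\le Cn^{-(d-1)/2}(1+\sqrt n\,|w_1\mp b|)^{-k/2}(1+n\rho)^{-k/4}.$$

Since $p=2(d-1)$, each bound has integral $O(n^{-p})$. ∎

## 7 Conclusion and Future Work

For two ReLU units in any fixed dimension $d\ge4$, the known population theorems cannot be extended to the training loss by taking a large sample. Spurious minima appear with probability tending to one, and their number grows with $n$.

### 7.1 Other Regimes

Our constants depend on $d$, and we have not treated $d$ growing with $n$. The limit law covers regular minimizers. For strict minimizers on walls, we have only an upper bound.

### 7.2 Trapping Probability

Corollary 4.3 gives no rate. We expect the probability that a random start is trapped to vanish as $n$ grows, and its order remains open.

## A Hessians on the Saddle Sphere

We prove Proposition 4.4. Put $\omega=\pi-\theta>\pi/2$. The function $F(\cdot;W_u)$ is constant along $e$ and the teacher is not, so $L(W_u)>0$.

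Reflections along $e$, and along any direction orthogonal to $b,e,u$, fix $W_u$ and preserve $L$. Hence the gradient lies in the $(b,u)$-plane. The Hessian splits into a block for this plane and one block for each of those directions.

In the plane, use the radii $R_j$ and the angles $\beta_j$ from $b$, measured in opposite senses. By (12), the angular derivatives vanish exactly when (1) holds, that is, when
$$2(\pi-\phi)\cos\phi=R\omega(1+\cos\theta).\tag{13}$$
The radial derivatives of $2\pi L$ then equal $R(\theta+\sin\theta)-2\sin\phi$, which is zero on $\mathcal F$. So $W_u$ is critical in both models.

### A.1 Directions Orthogonal to the Students

Rotate $\hat w_j$ by an angle $t_j$ toward a unit vector $z\perp b,u$. By (12) and (13), the Hessian of $2\pi L$ is the form
$$R^2\omega(t_1+t_2)^2-\frac{2R\gamma'^2(z\cdot e)^2}{\sin\phi}(t_1^2+t_2^2).$$
For $z\perp e$, its kernel is $t_1=-t_2$. These are the directions tangent to $\Sigma$. For $z=e$, it is negative on $(1,-1)$. It is positive on $(1,1)$ because $R\omega>\gamma\ge\gamma'\ge\gamma'^2/\sin\phi$.

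### A.2 The Plane of the Students

Let $\tau=2\gamma^2\sin^2\beta/(R\sin\phi)$. In the coordinates $(R_j,R\beta_j)$, the blocks of the Hessian of $2\pi L$ that are symmetric and antisymmetric in $j$ are
$$H_+=\begin{pmatrix}\omega(1+\cos\theta)+\theta+\sin\theta&-\omega\sin\theta\\-\omega\sin\theta&\omega(1-\cos\theta)+2\sin\theta-\tau\end{pmatrix},$$
$$H_-=\begin{pmatrix}\omega(1-\cos\theta)+\theta-\sin\theta&\omega\sin\theta\\\omega\sin\theta&\omega(1+\cos\theta)-\tau\end{pmatrix}.$$
On $\mathcal R$ only the lower right entries occur. From $\sin\phi\ge\gamma\sin\beta$ and (1),
$$\tau\le\frac{2\gamma\sin\beta}R=\frac{\omega\sin\theta}{\pi-\phi}<\min(2\sin\theta,\omega).$$
Both lower right entries are therefore positive. Also $H_+\succ0$, since its terms containing $\omega$ form a positive semidefinite matrix and the rest is a positive diagonal matrix.

It remains to show that $\det H_->0$ on $\mathcal F$. There, (13) gives
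$$(\pi-\phi)\cot\phi=\frac{\omega(1+\cos\theta)}{\theta+\sin\theta}\ge(\pi-\theta)\cot\theta,$$
so $\phi\le\theta$. It follows that
$$\tau=\Big(\frac{\omega}{\pi-\phi}\Big)^2\frac{\sin^2\theta}{\theta+\sin\theta}\le\frac{\sin^2\theta}{\theta+\sin\theta}.$$
Substituting this bound,
$$\frac{\theta+\sin\theta}{1+\cos\theta}\det H_-\ \ge\ \omega(\theta^2-2+2\cos\theta)-(1-\cos\theta)(\theta-\sin\theta).$$
Put $s=1-\theta^2/30$. For $\theta<\pi/2$, Taylor's formula gives
$$\theta^2-2+2\cos\theta\ge s\theta^4/12,\qquad1-\cos\theta\le s\theta^2/2,\qquad\theta-\sin\theta\le\theta^3/6 .$$
The right side above is thus at least $s\theta^4(\omega-\theta)/12>0$.

### A.3 The Hessian Between Walls

On $\mathcal F$, we have $H_0(z,z)=\mathbf E(\epsilon_1z_1\cdot x+\epsilon_2z_2\cdot x)^2$. This is positive definite because each unit is the only active one on some open cone.

On $\mathcal R$, the constraint subtracts the radial derivative times $|z|^2$. Split $z_j$ into a coordinate $t_j$ in the plane of the students, oriented in the same sense for both units, and a component $z_j^\perp$ orthogonal to that plane. Integrating in polar coordinates gives
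$$2\pi\,\mathbf E(\epsilon_1z_1\cdot x+\epsilon_2z_2\cdot x)^2=\pi|z|^2+2\omega\,z_1^\perp\cdot z_2^\perp+2(\omega\cos\theta-\sin\theta)t_1t_2\ \ge\ \theta|z|^2,$$
since $|\omega\cos\theta-\sin\theta|\le\omega$. Hence $2\pi H_0\succeq(2\sin\phi-\sin\theta)I$. This is positive because $\sin\phi\ge\sin\beta$. ∎

## B Covariance of the Gradient

For a tangent vector $z$, we have $z\cdot\psi=rA_z$, where $A_z(x)=\epsilon_1z_1\cdot x+\epsilon_2z_2\cdot x$. We use one observation repeatedly:

$(*)$ *If $P$ and $P'$ are polynomial along almost every line parallel to $e$, and $F(\cdot;W^*)P=P'$ almost everywhere, then $P=P'=0$ almost everywhere.*

This holds because the teacher agrees with two different affine functions at the two ends of each such line. If both students are orthogonal to $e$, their patterns are constant along these lines. So $z\cdot\psi=0$ almost everywhere forces $A_z=0$. This proves $\Gamma\succ0$ on $\Sigma$ and at $\pm(b,-b)$, and $\mathbf E\psi_1\psi_1^T\succ0$ at $\pm(b,b)$. These properties persist nearby by continuity.

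*Proof of Lemma 5.2.* (a) By $(*)$, a linear relation between $\psi(W_u,\cdot)$ and $\psi(W_v,\cdot)$ gives $A_z+A'_{z'}=0$, where $A'$ uses the patterns of $W_v$. The four hyperplanes orthogonal to the student weights are distinct. Crossing one of them at a generic point changes the linear formula for $A_z+A'_{z'}$ by the corresponding coefficient vector. So all four vectors vanish.

(b) The patterns at $W$ and $W'$ differ only on a cone of inputs of probability $O(|W-W'|)$. On this cone $|\Delta|\le C|x|^2$, and off it $|\Delta|\le C|W-W'||x|^2$. This proves (b). The same argument bounds $\mathbf E|\psi_2-\psi_1|^2$ in Section 6.

(c) The radial coordinates $r\,\sigma(\hat w_j\cdot x)$ are $C|x|^2$-Lipschitz in $W$. Together with (b), this gives the upper bound.

Suppose the lower bound fails for every $\eta$. Along a subsequence, $W$ and $W'$ converge to a point of $\Sigma$, and $(W'-W)/\lambda$ converges to a nonzero tangent vector $\dot W$ of $\Sigma$. Thus $\dot w_1=-\dot w_2\ne0$ and $\dot w_j\perp w_j$. There is also a unit vector $(z,s,t)$, with $s$ angular and $t$ radial, such that
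$$z\cdot\psi+\lambda^{-1/2}s\cdot\Delta+\lambda^{-1}t\cdot\Delta\to0\quad\text{in }L^2.\tag{14}$$
On $\mathcal R$ there is no $t$. Almost everywhere, the left side converges to
$$r\sum_j\epsilon_j(z_j+t_j\dot w_j/R)\cdot x+A_{\dot W}(x)\sum_jt_j\,\sigma(\hat w_j\cdot x).$$
This limit must vanish. By $(*)$, the sum multiplying $r$ vanishes, and so does the second term. On the cone where only unit $j$ is active, the second term gives $t_j=0$. The first then gives $z_j=0$.

Only $s$ remains. Integrating over the two thin wedges where a pattern changes, the second moment in (14) tends to a positive multiple of
$$\sum_j\mathbf E\big[r^2(s_j\cdot x)^2\,|\dot w_j\cdot x|\ \big|\ w_j\cdot x=0\big].$$
The residual is nonzero near the point $e\in w_j^\perp$, and $s_j\perp w_j$. So this expression vanishes only if $s=0$, a contradiction. ∎

## C Sums of Homogeneous Functions

*Proof of Lemma 5.1.* The variable $|x|^2$ is chi-squared and independent of $\hat x$. For $|t|\le T$, this gives
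$$|\mathbf E\exp(it\cdot\xi)|\le\mathbf E\big(1+4(t\cdot\xi(\hat x))^2\big)^{-d/4}\le\exp(-c_T\,t\cdot Mt).\tag{15}$$
Esseen's inequality (Esseen, 1966) states that every random vector $\Xi$ in $\mathbb R^q$ satisfies
$$\sup_y\mathbf P(|\Xi-y|\le s)\le C_qs^q\int_{|t|\le1/s}|\mathbf E\exp(it\cdot\Xi)|\,dt .$$

(a) Split the sample into two halves, with sums $\Xi_1$ and $\Xi_2$. By (15), for $s\ge1$,
$$\sup_y\mathbf P(|\Xi_h-y|\le s)\le Cs^q\det(I+nM)^{-1/2}.\tag{16}$$
Let
$$U_h=K+\sum_{i\text{ in half }h}\zeta(x_i)+\|\Xi_h-\mathbf E\Xi_h\|_* .$$
We have $n\mathbf E\|\xi\|_*^2\le q$. Homogeneity and the bound $\|\xi(\hat x)\|_*\le K$ then give $n\mathbf E\|\xi\|_*^j\le C_j$ for all $j\ge2$. By Rosenthal's inequality, each moment of $U_h$ is bounded.

On the event $|\Xi|\le V$, both $V$ and $1+\|\mathbf E\Xi\|_*$ are at most $U_1+U_2$. Therefore
$$V^k(1+\|\mathbf E\Xi\|_*)^k\,\mathbf 1\{|\Xi|\le V\}\le\sum_{h=1}^2(2U_h)^{2k}\,\mathbf 1\{|\Xi|\le2U_h\}.$$
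In term $h$, condition on half $h$ and apply (16) to the other half.

(b) Apply Esseen's inequality with $s=\delta$. By (15), the part of the integral with $|t|\le1$ is at most $Cn^{-q/2}$. For fixed $\delta$, the rest is exponentially small in $n$.

(c) We follow the Fourier method of Stone (1965). Let $g$ be continuous and integrable, with compactly supported Fourier transform. Fourier inversion, the central limit theorem and the domination (15) show that $n^{q/2}\mathbf Eg(\Xi-y_n)$ tends to $\int g$ times the stated density. Apply this to $g_0(z)\exp(is\cdot z)$ for all $s$, where $g_0$ is one everywhere positive function of this kind. By Lévy's continuity theorem, the measures $n^{q/2}\mathbf P(\Xi-y_n\in\cdot)$ converge vaguely to the stated multiple of Lebesgue measure. The boundary of $B$ has measure zero, so the claim follows. ∎
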